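# Lowering the efficiency exponent from 2 to 2/3 for CVaR-constrained portfolio subproblems without short positions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fábián and Veszprémi decompose multistage CVaR-constrained portfolio problems into constrained convex subproblems. Under the Slater condition, their level method solves a subproblem with $O(\epsilon^{-2}\ln(1/\epsilon))$ oracle calls. We give a deterministic method that uses the same aggregate cuts, also returns a certified and exactly feasible solution, and needs $O(\epsilon^{-2/3})$ calls. As in their work, short positions are excluded and the cuts received from the next stage have bounded slopes.

The result follows from estimates for convex problems whose cut slopes lie in an ellipsoid unknown to the method. For every ellipsoid, we determine the deterministic worst-case complexity over polytopes of given diameter, up to absolute constants. Over polytopes in the $n$-dimensional unit simplex, we obtain $O(\epsilon^{-2/3})$ calls if the matrix of the ellipsoid has bounded trace, and $O(\epsilon^{-1}\ln n)$ if it has bounded diagonal. Problems with several CVaR constraints and random benchmarks show that neither exponent can be lowered. Only oracle calls are counted.

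## 1 Introduction

Conditional Value-at-Risk (CVaR) entered optimization models through the minimization formula of Rockafellar and Uryasev (2000). Künzi-Bay and Mayer (2006) showed that it can be handled effectively by cuts that aggregate all scenarios. We ask how many such cuts a method needs. The relevant earlier results are the following.

Fábián and Veszprémi (2006) decomposed dynamic models with multiple CVaR constraints. For the subproblems they designed an asymmetric version of the Constrained Level Method of Lemaréchal, Nemirovskii, and Nesterov (1995). It accepts inexact objective cuts and produces an exactly feasible point. Their efficiency estimate, cited in (3) below, has exponent 2 in $1/\epsilon$.

Van Ackooij and de Oliveira (2014), Lin, Nadarajah, and Soheili (2018), and Deng, Lan, and Lin (2024) developed constrained level methods further. For nonsmooth functions described only by a Euclidean Lipschitz constant and a diameter, no dimension-free estimate can have an exponent below 2 (Nemirovski and Yudin 1983). The smoothing technique of Nesterov (2005) gives exponent 1, but it needs access to the individual scenario terms.

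Tarasov, Khachiyan, and Erlikh (1988) introduced the method of inscribed ellipsoids, whose cost is proportional to the dimension $n$. Obozov and Gasnikov (2026) attained the optimal order $n\ln(1+D^2\Lambda^2/(n\epsilon^2))$ for $\Lambda$-Lipschitz functions on a ball of radius $D$. Gladin (2026) replaced the dimension in cutting-plane estimates by the number of gradient directions that his method discovers.

Bullins et al. (2026), Martínez-Rubio and Guzmán (2026), and Loginov et al. (2026) reached exponent 1, up to logarithms, for Euclidean-Lipschitz functions on the $\ell_1$-ball. This is the best exponent for that class. The first of these papers also bounds the complexity for general known slope sets by a sequential fat-shattering dimension.

In this paper we use a property of aggregate cuts that a Lipschitz constant does not express: their slopes lie in an ellipsoid whose matrix has small trace. Our method exploits this without knowing the ellipsoid. For the subproblems of Fábián and Veszprémi it gives exponent 2/3, with no logarithmic factor (Theorem 7). The general estimates are stated in Theorem 2.

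The method is a regularized form of the method of inscribed ellipsoids. Bounding a potential by a regularized determinant at a comparison point is an idea found in Lee, Sidford, and Wong (2015) and in Obozov and Gasnikov (2026), and it goes back to the volumetric method of Vaidya (1996). Spectral bounds on such determinants are familiar from online learning (Cesa-Bianchi, Conconi, and Gentile 2005).

Sections 1.1 and 1.2 recall the cuts and the earlier estimate. Section 2 describes the method, and Section 3 states its efficiency estimates. Section 4 applies them to CVaR constraints. Section 5 gives lower bounds, and Section 6 concludes. The longer proofs are collected in Appendix A.

### 1.1 Conditional value-at-risk. Aggregate cuts

Let a loss $t$ take the values $t_j$ with probabilities $p_j>0$. We use two standard formulas:

$$
\mathrm{CVaR}_\alpha(t)=\max\Big\{\sum_j p_j\theta_jt_j\ \Big|\ 0\le\theta_j\le\tfrac1{1-\alpha},\ \sum_jp_j\theta_j=1\Big\},
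\qquad
\mathrm E([t]_+)=\max_{\mathcal J}\sum_{j\in\mathcal J}p_jt_j. \tag{1}
$$

Suppose that $t_j=b_j-r_j\cdot x$, where $x$ is a portfolio, $r_j$ a return vector, and $b_j$ a benchmark. A maximizer in either formula then yields a cut whose slope is a weighted sum of the return vectors.

### 1.2 The constrained convex problem

Let $\mathcal X\subset\mathbb R^n$ be a polytope of diameter $D>0$, and let $\varphi,\psi$ be continuous convex functions on it. The problem is

$$
\Phi^\star:=\min\{\varphi(x)\mid x\in\mathcal X,\ \psi(x)\le0\}. \tag{2}
$$

We assume the Slater condition $\min_{\mathcal X}\psi<0$ throughout. Several constraints are handled by taking their maximum.

Given $x\in\mathcal X$ and $\delta>0$, an *oracle* returns affine functions $l\le\varphi$ and $l^\sharp\le\psi$ on $\mathcal X$ with

$$
l(x)\ge\varphi(x)-\delta,\qquad l^\sharp(x)=\psi(x).
$$

We call $x\in\mathcal X$ *$\epsilon$-optimal* if $\psi(x)\le0$ and $\varphi(x)\le\Phi^\star+\epsilon$.

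Let $\Lambda$ bound the norms of all slopes, let $x^\psi$ minimize $\psi$, and put $\overline\beta:=(\varphi(x^\psi)-\min_{\mathcal X}\varphi)/(-\psi(x^\psi))$. Fábián and Veszprémi (2006, Appendix B) start from $x^\psi$ and find an $\epsilon$-optimal point in a number of iterations of order

$$
(1+\overline\beta)^2\Big(\frac{D\Lambda}{\epsilon}\Big)^2\ln\Big(\overline\beta\,\frac{D\Lambda}\epsilon\Big). \tag{3}
$$

## 2 A regularized inscribed-ellipsoid method

### 2.1 Problem formulation

Let $Q_\varphi,Q_\psi$ be positive semidefinite matrices such that every oracle answer satisfies

$$
\nabla l\,\nabla l^T\preceq Q_\varphi,\qquad \nabla l^\sharp(\nabla l^\sharp)^T\preceq Q_\psi. \tag{4}
$$

Under the assumptions behind (3), one may always take $Q_\varphi=Q_\psi=\Lambda^2I$. Fix any $x^\circ\in\mathcal X$ with $\psi(x^\circ)<0$, and put

$$
\beta:=\frac{\varphi(x^\circ)-\Phi^\star+\epsilon}{-\psi(x^\circ)},\qquad Q:=Q_\varphi+\beta^2Q_\psi. \tag{5}
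$$

These objects occur only in the analysis. The method receives $\mathcal X$, $\epsilon$, and the oracle.

**Remark 1** *The choice $x^\circ=x^\psi$ gives $\beta\le2\overline\beta$ whenever $\epsilon\le\varphi(x^\psi)-\min_{\mathcal X}\varphi$. For larger $\epsilon$, the point $x^\psi$ is already $\epsilon$-optimal.*

### 2.2 Solution method

**The center problem.** The method keeps a list of cuts $s_j(x)\ge0$, where $s_j$ is affine with gradient $-g_j$. It also keeps a differentiable convex function $R$ and a positive definite diagonal matrix $W$. For a symmetric positive definite matrix $B$, let

$$
H(B):=\operatorname{tr}B^2-n-\ln\det B^2\ \ge0.
$$

The center problem is the convex program

$$
\begin{gathered}
\min\ R(x)+H(B)\\
\text{such that}\quad x\in\mathcal X,\quad B\succ0,\quad \|BW^{1/2}g_j\|\le s_j(x)\ \text{ for each cut } j.
\end{gathered} \tag{6}
$$

We call the optimal $x$ the *center*. The constraints say that the ellipsoid $\{x+W^{1/2}Bz:\|z\|\le1\}$ satisfies the cuts. This ellipsoid may extend beyond $\mathcal X$.

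**Three variants.** The method consists of runs with parameters $K=1,2,4,\dots$. A run has $T$ iterations. Variant (a) applies to any polytope. Variants (b) and (c) require

$$
\mathcal X\subset\Delta:=\{x\ge0\mid \mathbf 1\cdot x\le1\}.
$$

(a) Let $T=24K$, $W=(D^2/K)I$, and $R(x)=K\|x-x^{(0)}\|^2/D^2$, with any fixed $x^{(0)}\in\mathcal X$. The list of cuts starts empty.

(b) Let $T=48K$, $W=I$, and $R(x)=\|x\|^2$. The list starts with the $n$ artificial cuts $x_i+1/K\ge0$.

(c) Let $T=24\,\Omega K$, where $\Omega:=\lceil4\ln(n+1)\rceil$. Write $x_i^+:=x_i+1/n$. With weights $u_i$ that start at $1/n$, let
$$W=\operatorname{diag}(u)/K,\qquad R(x)=K\sum_ix_i^+\ln(n^2u_ix_i^+).$$
The list starts empty.

The steps are as follows.

*Initialize.* Let $K:=1$ and $\kappa:=1$.

*Start run.* Reset $T$, $W$, $R$, and the list of cuts according to the variant.

*Find iterate.* Solve (6). In variant (c), as long as the center has $x_i^+>2u_i$ for some $i$, double one such $u_i$ and solve (6) again. Let $x^{(\kappa)}$ be the resulting center.

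*Update bundle.* Call the oracle at $x^{(\kappa)}$ with $\delta=\epsilon/4$, obtaining $l_\kappa$ and $l^\sharp_\kappa$. With $\min\emptyset=+\infty$, compute

$$
\begin{aligned}
\underline\Phi&:=\min\Big\{\max_{\iota\le\kappa}l_\iota(x)\ \Big|\ x\in\mathcal X,\ \max_{\iota\le\kappa}l^\sharp_\iota(x)\le0\Big\},\\
\overline\Phi&:=\min\big\{l_\iota(x^{(\iota)})+\epsilon/4\ \big|\ \iota\le\kappa,\ \psi(x^{(\iota)})\le0\big\}.
\end{aligned} \tag{7}
$$

*Check for optimality.* If $\overline\Phi-\underline\Phi\le\epsilon$, return the iterate attaining $\overline\Phi$ and stop.

*Add cut.* Let $g:=\nabla l_\kappa$ if $\psi(x^{(\kappa)})\le0$, and $g:=\nabla l^\sharp_\kappa$ otherwise. Append $g\cdot(x^{(\kappa)}-x)\ge0$ to the list.

*Loop.* Increase $\kappa$ by one. If the run has made $T$ iterations, double $K$ and go to *Start run*. Otherwise go to *Find iterate*.

We have $\underline\Phi\le\Phi^\star\le\overline\Phi$, and the returned point is feasible with objective value at most $\overline\Phi$. It is therefore $\epsilon$-optimal.

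At termination, the optimum of the linear model in (7) is within $\epsilon$ of $\Phi^\star$. This is the property from which Fábián and Veszprémi (2006, Section 4.1) derive an $\epsilon$-support function for the parent node. Hence the method can replace theirs in the decomposition scheme.

## 3 Efficiency estimates

For a positive semidefinite matrix $S$, define

$$
C(S):=\max\{\ln\det(I+S^{1/2}\Pi S^{1/2})\mid \Pi\succeq0,\ \operatorname{tr}\Pi\le1\}.
$$

Up to normalization, this is the capacity of a Gaussian vector channel. If $\mu_1\ge\dots\ge\mu_n$ are the eigenvalues of $S$, and $\mu_{n+1}:=0$, then

$$
C(S)\le\sqrt{\operatorname{tr}S},\qquad
C(S)\le d+\sum_{i\le d}\ln\Big(1+\frac{\mu_i}d\Big)+\mu_{d+1}\quad(0\le d\le n). \tag{8}
$$

These inequalities are verified in Appendix A.3. From here on, $c$ denotes an absolute constant.

**Theorem 2** *Assume the Slater condition and (4), and let $Q$ be given by (5). The method stops with an $\epsilon$-optimal point after $N$ oracle calls, where*

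$$
\begin{aligned}
N&\le c\,\big(1+C(D^2Q/\epsilon^2)\big)&&\text{in variant (a)},\\
N&\le c\,\Big(1+\big(\sqrt{\operatorname{tr}Q}/\epsilon\big)^{2/3}\Big)&&\text{in variant (b), for }\mathcal X\subset\Delta,\\
N&\le c\,\ln(n+1)\,\Big(1+\max_i\sqrt{Q_{ii}}/\epsilon\Big)&&\text{in variant (c), for }\mathcal X\subset\Delta.
\end{aligned}
$$

With $Q_\varphi=Q_\psi=\Lambda^2I$ and $d=0$ in (8), variant (a) gives the order $1+(1+\beta^2)(D\Lambda/\epsilon)^2$. By Remark 1, this is (3) without the logarithm, so nothing is lost when the cuts have no structure.

The theorem rests on two facts. First, until the method stops, some point satisfies every cut with a margin.

**Proposition 3** *If the method does not stop at iteration $\kappa$, there is $y\in\mathcal X$ such that every cut obtained from the oracle up to and including this iteration satisfies*

$$
s_j(y)>0,\qquad \frac{g_jg_j^T}{s_j(y)^2}\preceq\frac{16}{\epsilon^2}\,Q.
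$$

The point $y$ is a convex combination of the model minimizer and $x^\circ$; the proof is in Appendix A.1.

In particular, the slopes $g_j$ are nonzero and (6) is strictly feasible. Its minimum is attained, because $H$ has compact sublevel sets. In variant (c) we always have $u_i\le1+1/n$, so a run contains at most $n\log_2(n+1)$ doublings.

Second, each cut raises the optimum of (6) by a fixed amount, whatever the dimension.

**Proposition 4** *Within a run, the optimum of (6) increases by at least $1/12$ from one iterate to the next. In variant (c), replacing $u_i$ by $2u_i$ increases it by at least $Ku_i$.*

The proof is in Appendix A.2. Evaluating (6) at the point $y$ bounds the optimum from above, which limits the length of a run that ends without stopping. Appendix A.3 derives Theorem 2 in this way.

**Remark 5** *We assume that (6) and (7) are solved exactly. Problem (6) is a determinant-maximization problem with second-order cone constraints, and it is more expensive than the projection in a level method. Oracle calls are the natural cost when each call requires solving all subproblems of the next stage.*

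## 4 CVaR constraints

Aggregate cuts satisfy (4) with a second-moment matrix.

**Proposition 6** *Let $A_j$ be matrices and $p_j$ probabilities. If $g=\sum_jp_jA_j^T\theta_j$ with $\sum_jp_j\|\theta_j\|^2\le L^2$, then $gg^T\preceq L^2\sum_jp_jA_j^TA_j$.*

*Proof.* For any $h$, the Cauchy–Schwarz inequality gives $(g\cdot h)^2=(\sum_jp_j\theta_j\cdot A_jh)^2\le L^2\sum_jp_j\|A_jh\|^2$. □

### 4.1 The subproblems of the dynamic model

Consider subproblem (27) of Fábián and Veszprémi (2006). The node has $M$ children, with conditional probabilities $p_j$ and return vectors $r_j$. The variables are:

- a portfolio $x_2$ in a polyhedral cone $X$ of nonnegative vectors, with $\mathbf 1\cdot x_2=\omega$;
- risk budgets $v_j\ge0$, with $\sum_jp_jv_j=\nu$;
- a slack $y'\in[0,\overline y]$.

With the fixed parameters absorbed into the notation, the functions are

$$
\varphi=-\sum_jp_j\mathcal F_j(r_j\cdot x_2,\,v_j)+\overline\lambda y',\qquad
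\psi=\sum_jp_j[b-r_j\cdot x_2]_+-y'-\nu'. \tag{9}
$$

Here $\mathcal F_j$ is the concave value function of child $j$. The oracle aggregates $\delta$-support functions of the $\mathcal F_j$ for the objective, and uses (1) for the constraint.

As in the cited paper, we assume a common bound on the slopes of the children's support functions. Choose $L\ge\sqrt2$ such that each such slope $a\in\mathbb R^2$ satisfies $\|a\|^2+\overline\lambda^2\le L^2$. The resulting bound on the slopes of the aggregate cuts is

$$
\Lambda:=L\,\big(2+\max_j\|r_j\|^2\big)^{1/2}.
$$

Put $\overline D:=\max\{\omega,\ \nu/\min_jp_j,\ \overline y\}$. If $X$ is the nonnegative orthant, and there are at least two assets and two children, then $\overline D\le D$.

**Theorem 7** *Under these assumptions and the Slater condition, variant (a) finds an $\epsilon$-optimal solution of subproblem (9) with at most $c\,(1+(1+\beta)D\Lambda/\epsilon)$ oracle calls. After a rescaling of the variables, variant (b) needs at most*

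$$
c\,\bigg(1+\Big(\frac{(1+\beta)\,\overline D\Lambda}{\epsilon}\Big)^{2/3}\bigg)
$$

*calls.*

*Proof.* Let $A_j$ map $(x_2,v,y')$ to $(r_j\cdot x_2,\,v_j,\,y')$. Both kinds of cuts have slopes $\sum_jp_jA_j^T\theta_j$ with $\|\theta_j\|\le L$. By Proposition 6 we may take $Q_\varphi=Q_\psi=L^2\sum_jp_jA_j^TA_j$. The trace of this matrix is $L^2(\mathrm E\|r\|^2+2)\le\Lambda^2$. Theorem 2 and (8) give the first claim.

For the second claim, use the variables

$$
\tfrac13\big(x_2/\omega,\ (p_jv_j/\nu)_j,\ y'/\overline y\big),
$$

omitting any block that is fixed at zero. The feasible polytope then lies in $\Delta$. Since $M\le1/\min_jp_j$, the trace becomes

$$
9L^2\Big(\omega^2\,\mathrm E\|r\|^2+\nu^2\sum_j\frac1{p_j}+\overline y^2\Big)\le9\,\overline D^2\Lambda^2.
$$

Theorem 2 applies again. □

**Remark 8** *The comparison with (3) uses the slope bound $\Lambda$ computed from the data. On a particular instance, the least valid slope bound may be smaller. Variant (a) then also satisfies the quadratic estimate with that smaller constant.*

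### 4.2 Many constraints in a static model

Consider maximizing $\mathrm E(r)\cdot x$ over a polytope $\mathcal X\subset\Delta$, subject to finitely many constraints $\mathrm{CVaR}_{\alpha_s}(b_s-r\cdot x)\le\gamma_s$. The benchmarks $b_s$ may be random. Assume $\alpha_s\le\alpha<1$ and the Slater condition.

By (1) and Proposition 6, we may take $Q_\varphi=\mathrm E(rr^T)$ and $Q_\psi=\mathrm E(rr^T)/(1-\alpha)$. Variant (c) therefore needs at most

$$
c\,\ln(n+1)\bigg(1+\Big(1+\frac\beta{\sqrt{1-\alpha}}\Big)\frac{\max_i\sqrt{\mathrm E\,(r\cdot e_i)^2}}\epsilon\bigg)
$$

calls, where $e_i$ is the $i$th unit vector. Apart from $\beta$, the returns enter only through the largest second moment of a single asset. The numbers of scenarios and constraints do not appear.

## 5 Lower bounds

The first estimate of Theorem 2 is sharp for every matrix, even against methods that know the matrix.

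**Proposition 9** *Let $Q\succeq0$ and $D,\epsilon>0$. There is a cube $\mathcal X$ of diameter $D$ with the following property. For every deterministic method, there are a convex $\varphi$ and an exact oracle with slopes satisfying $gg^T\preceq Q$, for which minimizing $\varphi$ over $\mathcal X$ to accuracy $\epsilon$ takes at least $C(D^2Q/\epsilon^2)/4111-1$ calls.*

The construction adapts the nested boxes of Nemirovski and Yudin (1983) to unequal axes. It is given in Appendix A.4.

The exponents in the other two estimates are forced by CVaR functions at a fixed confidence level.

**Proposition 10** *Let $m\ge1$, $n=200m$, and $\epsilon=1/(4n\sqrt m)$. Consider $n$ equally likely scenarios with returns $r_j=e_j$, and let $\mathcal X=\{x\ge0\mid\mathbf 1\cdot x=1\}$. For every randomized method making at most $m/4$ calls, there are random benchmarks $b_1,\dots,b_m$ for which the method minimizes*

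$$
\max_{s\le m}\ \mathrm{CVaR}_{1/2}(b_s-r\cdot x)
$$

*to accuracy $\epsilon$ with probability at most $e^{-m/8}$. The oracle returns one exact cut of type (1) per call.*

Here $Q=(2/n)I$, so both $(\sqrt{\operatorname{tr}Q}/\epsilon)^{2/3}$ and $\max_i\sqrt{Q_{ii}}/\epsilon$ are constant multiples of $m$. Hence estimate (b) is optimal up to a constant, and estimate (c) up to its logarithm. The proof, in Appendix A.5, also covers the version in which the $m$ CVaR values are constrained.

## 6 Conclusions and prospect

For the CVaR-constrained subproblems of Fábián and Veszprémi, the number of oracle calls drops from order $\epsilon^{-2}\ln(1/\epsilon)$ to order $\epsilon^{-2/3}$. Aggregation over scenarios lowers the exponent to 1. The simplex structure of the domain, which comes from nonnegative positions and risk budgets, lowers it to 2/3. Inexact objective cuts, exact feasibility, and the final cutting-plane model are retained.

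Proposition 10 uses many CVaR functions. We do not claim that 2/3 is optimal for a single CVaR constraint with a constant benchmark and a fixed confidence level. Nor do we determine the correct power of $\ln n$ in estimate (c). Our constants are large, and the method has not been tested numerically.

## A Formal proofs

### A.1 Proof of Proposition 3

Let $\underline x$ attain $\underline\Phi$ in (7), and put

$$
\theta:=\frac{\epsilon}{4(\varphi(x^\circ)-\Phi^\star+\epsilon)}\in(0,\tfrac14],\qquad y:=(1-\theta)\underline x+\theta x^\circ.
$$

For a constraint cut made at $x^{(\iota)}$, we have $\psi(x^{(\iota)})>0$ and $l^\sharp_\iota(\underline x)\le0$. Hence

$$
s(y)=\psi(x^{(\iota)})-l^\sharp_\iota(y)\ge-\theta\psi(x^\circ)=\frac\epsilon{4\beta}.
$$

If there is an objective cut, then $\overline\Phi$ is finite. From $\overline\Phi-\underline\Phi>\epsilon$ and $\overline\Phi\ge\Phi^\star$, we get for such a cut

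$$
\begin{aligned}
s(y)=l_\iota(x^{(\iota)})-l_\iota(y)
&\ge\overline\Phi-\tfrac\epsilon4-(1-\theta)\underline\Phi-\theta\varphi(x^\circ)\\
&\ge(1-\theta)\epsilon-\theta\big(\varphi(x^\circ)-\Phi^\star\big)-\tfrac\epsilon4=\tfrac\epsilon2.
\end{aligned}
$$

The claim follows from (4) and (5). □

### A.2 Proof of Proposition 4

For $\lambda\ge0$ define

$$
A(W,\lambda):=\sum_j\lambda_jW^{1/2}g_jg_j^TW^{1/2},\qquad F(W,\lambda):=\ln\det\big(I+A(W,\lambda)\big).
$$

If $G$ has rows $\sqrt{\lambda_j}\,g_j^T$, then $F=\ln\det(I+GWG^T)$. So $F$ is nondecreasing in $W$. Expansion in principal minors shows that $e^F$ is a polynomial in $\lambda$ with nonnegative coefficients. Therefore $F(W,(e^{t_j}\lambda_j)_j)$ is convex in $t$.

**Weak duality.** Apply the inequality $\operatorname{tr}Z-n\ge\ln\det Z$ to $Z=B(I+A)B$. For any feasible $(x,B)$ in (6) and any $\lambda\ge0$, this gives

$$
H(B)\ge F(W,\lambda)-\sum_j\lambda_js_j(x)^2. \tag{10}
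$$

**Optimality conditions.** Let $(\bar x,B)$ be optimal in (6), with value $U$. All $s_j(\bar x)$ are positive, since $g_j\ne0$. Strict feasibility provides Karush–Kuhn–Tucker multipliers, which we write as $2\lambda_js_j(\bar x)$. If $\lambda_j>0$, then $\|BW^{1/2}g_j\|=s_j(\bar x)$.

With $A=A(W,\lambda)$, stationarity in $B$ reads $2B-2B^{-1}+BA+AB=0$. This is $BZ+ZB=0$ for $Z=I+A-B^{-2}$. Since $B\succ0$, it follows that $B^{-2}=I+A$.

Put $\tau_j:=\lambda_js_j(\bar x)^2$. Then

$$
\tau_j=\lambda_j\|BW^{1/2}g_j\|^2=\lambda_j\frac{\partial F}{\partial\lambda_j}(W,\lambda),\qquad
U=R(\bar x)+F(W,\lambda)-\sum_j\tau_j. \tag{11}
$$

Take $x\in\mathcal X$ with all $s_j(x)>0$, and write

$$
h:=x-\bar x,\qquad a_j:=s_j(x)/s_j(\bar x),\qquad V:=R(x)-R(\bar x)-\nabla R(\bar x)\cdot h.
$$

The optimality condition in $x$ is $(\nabla R(\bar x)+2\sum_j\lambda_js_j(\bar x)g_j)\cdot h\ge0$. Equivalently,

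$$
R(x)\ge R(\bar x)+V+2\sum_j\tau_j(a_j-1). \tag{12}
$$

**Rescaling the multipliers.** Let $m_j:=\min\{4,a_j^{-2}\}$ and $\lambda_j':=m_j\lambda_j$. Let $W'\succeq W$ be diagonal. The monotonicity and convexity of $F$ noted above, together with (11), give

$$
F(W',\lambda')\ge F(W,\lambda)+\sum_j\tau_j\ln m_j. \tag{13}
$$

We also need a scalar inequality. For $a>0$ and $m=\min\{4,a^{-2}\}$,

$$
2a-1+\ln m-ma^2\ge\tfrac1{11}\,m(a-1)^2. \tag{14}
$$

If $a\ge\frac12$, the left side is $2(a-1-\ln a)$. By Taylor's formula this is at least $(a-1)^2/\max\{1,a\}^2\ge\frac14m(a-1)^2$. If $a<\frac12$, the left side is at least $\ln4-1>\frac4{11}$, while $m(a-1)^2\le4$.

Note that $\tau_jm_j(a_j-1)^2=\lambda_j'(g_j\cdot h)^2$. Combining (11)–(14), we obtain

$$
R(x)+F(W',\lambda')-\sum_j\lambda_j's_j(x)^2\ \ge\ U+V+\frac1{11}\sum_j\lambda_j'(g_j\cdot h)^2. \tag{15}
$$

**Effect of a cut.** Let $\bar x$ and $x$ be consecutive iterates in a run. Let $R'\ge R$, $W'\succeq W$, and $U'$ belong to the center problem that produced $x$. This problem has one additional cut, with slope $g\ne0$ and slack $-g\cdot h$ at $x$.

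In variants (a) and (b), $V=h^TW'^{-1}h$. In variant (c), the doubling rule ensures $\max\{x_i^+,\bar x_i^+\}\le2u_i'$, so Taylor's formula gives

$$
V\ge K\sum_i\frac{h_i^2}{2\max\{x_i^+,\bar x_i^+\}}\ge\frac14\,h^TW'^{-1}h.
$$

Put $P:=W'^{-1}+\sum_j\lambda_j'g_jg_j^T$, where the sum runs over the old cuts. In every variant, the right side of (15) is then at least $U+\frac1{11}h^TPh$.

Give the new cut the multiplier $1/(11\,g^TP^{-1}g)$. By the matrix determinant lemma, this raises $F(W',\lambda')=\ln\det(W'P)$ by $\ln\frac{12}{11}$. By the Cauchy–Schwarz inequality, the new term subtracted in (10) is

$$
\frac{(g\cdot h)^2}{11\,g^TP^{-1}g}\le\frac1{11}h^TPh.
$$

Applying (10) to the new center problem yields $U'\ge U+\ln\frac{12}{11}\ge U+\frac1{12}$.

**Effect of a doubling.** Now let $\bar x$ and $x$ be the centers before and after $u_i$ is doubled, so that $\bar x_i^+>2u_i$. The cuts are unchanged, and $R'(x)=R(x)+Kx_i^+\ln2$. Apply (10) and (15), and keep only the $i$th of the nonnegative terms of $V$:

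$$
U'-U\ge K\Big(x_i^+\ln\frac{2x_i^+}{\bar x_i^+}-x_i^++\bar x_i^+\Big)\ge\frac{K\bar x_i^+}2>Ku_i.
$$

The middle inequality holds because the bracket is smallest at $x_i^+=\bar x_i^+/2$. □

### A.3 Proof of Theorem 2

**Properties of $C$.** We have $\ln(1+t^2)\le t$ for $t\ge0$. Also, the sum of the singular values of a matrix product is at most the product of the Frobenius norms of the two factors. Hence for any square matrix $Z$ and any admissible $\Pi$,

$$
\ln\det(I+Z\Pi Z^T)\le\|Z\|_F\,\|\Pi^{1/2}\|_F\le\|Z\|_F. \tag{16}
$$

This proves the first inequality in (8).

For the second, work in an eigenbasis of $S$. Hadamard's inequality bounds the log-determinant by $\sum_i\ln(1+\mu_i\Pi_{ii})$. For $i\le d$ use $1+\mu_i\Pi_{ii}\le(1+\mu_i/d)(1+d\,\Pi_{ii})$. Then apply $\ln(1+t)\le t$ to the second factors and to the terms with $i>d$.

Finally, concavity of the logarithm gives $C(tS)\le tC(S)$ for $t\ge1$.

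**A run that does not stop.** Consider a run that completes its $T$ iterations without stopping. For the analysis, perform *Find iterate* once more with the same $K$. Let $U$, $R$, $W$ be the resulting optimum and data, and let $U_0\ge0$ be the optimum of the first center problem of the run. Proposition 4 gives

$$
U\ge U_0+T/12. \tag{17}
$$

Take $y$ from Proposition 3, and let $\Gamma:=\sum_jg_jg_j^T/s_j(y)^2$, summed over the $T$ oracle cuts of the run. Each vector $g_j/s_j(y)$ equals $(4/\epsilon)Q^{1/2}z_j$ for some $z_j$ with $\|z_j\|\le1$. Therefore

$$
\Gamma=\frac{16T}{\epsilon^2}Q^{1/2}\Pi Q^{1/2}\quad\text{for some }\Pi\succeq0\text{ with }\operatorname{tr}\Pi\le1. \tag{18}
$$

In variants (a) and (c), the pair $(y,B)$ with $B^{-2}=I+W^{1/2}\Gamma W^{1/2}$ is feasible in (6), and $\operatorname{tr}B^2\le n$. Thus

$$
U\le R(y)+\ln\det(I+W^{1/2}\Gamma W^{1/2}). \tag{19}
$$

**Variant (a).** Here $U\ge2K$ and $R(y)\le K$. From (18) and (19),

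$$
K\le C(384D^2Q/\epsilon^2)\le384\,C(D^2Q/\epsilon^2).
$$

**Variant (b).** Let $\eta(t):=t-1-\ln t$, and let $(x,B)$ solve the first center problem of the run. Hadamard's inequality gives $H(B)\ge\sum_i\eta(t_i)$, where $t_i:=\|Be_i\|^2\le(x_i+1/K)^2$. We claim that

$$
\eta(t_i)\ge\eta(K^{-2})-2\ln(1+Kx_i).
$$

If $t_i\le K^{-2}$, this holds because $\eta$ decreases on $(0,1]$. Otherwise, use $t_i>K^{-2}$ in the linear term of $\eta$ and the upper bound on $t_i$ in the logarithm. Summing over $i$ and using $x\in\Delta$, we get

$$
U_0\ge n\,\eta(K^{-2})-2K.
$$

At the end of the run, the pair $(y,B)$ with $B^{-2}=K^2I+\Gamma$ satisfies both the artificial cuts and the oracle cuts. Since $R(y)\le1$ and $\operatorname{tr}B^2\le n/K^2$,

$$
U\le1+n\,\eta(K^{-2})+\ln\det(I+\Gamma/K^2).
$$

The terms containing $n$ cancel in $U-U_0$, which is at least $4K$ by (17). With (16) and (18), it follows that

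$$
K\le2K-1\le\ln\det(I+\Gamma/K^2)\le\frac{4\sqrt{48K\operatorname{tr}Q}}{K\epsilon}.
$$

Hence $K\le(28\sqrt{\operatorname{tr}Q}/\epsilon)^{2/3}$.

**Variant (c).** Both $nx_i^+$ and $nu_i$ lie in $[1,n+1]$, and $\sum_ix_i^+\le2$. So $0\le R\le\Omega K$ on $\mathcal X$. By (17), $U\ge T/12=2\Omega K$, and therefore $R(y)\le U/2$.

Adding a cut never lowers the optimum of (6). The second statement of Proposition 4 thus implies $K(\sum_iu_i-1)\le U$. Consequently

$$
\operatorname{tr}W\le\frac{1+U/K}K\le\frac{2U}{K^2}.
$$

Put $\sigma:=\max_i\sqrt{Q_{ii}}$. From (16), (18), and (19),

$$
\frac U2\le\frac4\epsilon\sqrt{T\operatorname{tr}(WQ)}\le\frac{4\sigma}\epsilon\sqrt{12U\cdot\frac{2U}{K^2}}.
$$

Hence $K\le40\,\sigma/\epsilon$.

**Total count.** Run lengths double. The method therefore either stops in the first run, or makes in total at most four times as many iterations as the last run that did not stop. The three bounds on $K$ give the theorem. □

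### A.4 Proof of Proposition 9

We may assume that $Q$ is diagonal, and that the entries $\mu_i$ of $D^2Q/\epsilon^2$ are nonincreasing. Let $d$ be the largest index with $\mu_d\ge4096\,d$. If there is none, then $C(D^2Q/\epsilon^2)<4096$ by (8), and there is nothing to prove.

**The functions.** Let $\mathcal X$ be given by $|x_i|\le D/(2\sqrt d)$ for $i\le d$, and $x_i=0$ for $i>d$. For $i\le d$ put

$$
L_i:=\Big\lfloor\log_{16}\big(\tfrac14\sqrt{\mu_i/d}\big)\Big\rfloor\ge1,\qquad z_i:=4^{L_i+1}\sqrt d\;x_i/D.
$$

In these coordinates the cube is $|z_i|\le2\cdot4^{L_i}$. Given signs $\xi_{i\ell}$ for $1\le\ell\le L_i$, define

$$
o_i^\ell:=-\sum_{t=\ell}^{L_i}\xi_{it}4^t,\qquad
\rho_\ell(z):=\max_{i:\,L_i\ge\ell}|z_i-o_i^\ell|,\qquad
f_\ell:=4^\ell\big(\rho_\ell-4^\ell/2\big),
$$

with empty sums equal to zero. Let $\varphi:=\epsilon\max_{1\le\ell\le L_1}f_\ell$.

As a function of $x$, each affine piece of $\varphi$ has a slope along some axis $i$, of size at most $4\epsilon\,16^{L_i}\sqrt d/D\le\sqrt{Q_{ii}}$. So the slope condition holds. The point $z=o^1$ lies in the cube and has $\rho_\ell\le4^\ell/3$ for all $\ell$. Hence $\min\varphi<0$.

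**The resisting oracle.** One sign is fixed per call, level by level, from $\ell=L_1$ down to $1$. At a query $z$ during level $\ell$, choose among the indices with undecided $\xi_{i\ell}$ one that maximizes $|z_i-o_i^{\ell+1}|$. Let $\xi_{i\ell}$ be the sign of $z_i-o_i^{\ell+1}$, with $\operatorname{sign}0:=1$.

Then $\rho:=\rho_\ell(z)\ge4^\ell$ is attained at a decided index, whatever the remaining signs are. For $t<\ell$,

$$
\rho_t(z)\le\max\{\rho,\,4^\ell/2\}+4^\ell/3\le2\rho,
\qquad\text{hence}\qquad f_t(z)\le4^\ell\rho/2\le f_\ell(z).
$$

So the value of $\varphi$ at the query is attained by an affine piece that depends on decided signs only. The oracle returns this piece. The value is at least $8\epsilon$.

Treating the output as one more query, we see that at least $\sum_iL_i$ calls are needed. On the other hand, $\ln(1+\mu_i/d)\le14L_i$ and $\mu_{d+1}<4096(d+1)$. So (8) gives $C(D^2Q/\epsilon^2)\le4111\,(1+\sum_iL_i)$. □

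### A.5 Proof of Proposition 10

**A sign matrix.** Put $k:=100m=n/2$. We need a matrix $Y\in\{\pm1\}^{m\times k}$ with

$$
\|Y^Tq\|_1\ge\tfrac k2\|q\|\qquad(q\in\mathbb R^m). \tag{20}
$$

This is a standard Kashin-type fact, and we recall the argument. Take the entries independent and uniform, and let $Y_j$ be the columns. Khinchin's inequality (Szarek 1976) gives $\mathrm E|Y_j\cdot q|\ge1/\sqrt2$ for unit vectors $q$. Symmetrization and contraction (Ledoux and Talagrand 1991) give

$$
\mathrm E\sup_{\|q\|=1}\sum_j\big(\mathrm E|Y_j\cdot q|-|Y_j\cdot q|\big)\le2\,\mathrm E\Big\|\sum_jY_j\Big\|\le2\sqrt{mk}=\frac k5.
$$

Since $1/\sqrt2-1/5>1/2$, some realization satisfies (20).

**The instances.** Let $h_s\in\{\pm1\}^n$ be the $s$th row of $(Y,-Y)$. Given $\xi\in\{\pm1\}^m$, let the benchmark $b_s$ equal $1$ in the scenarios $j$ with $\xi_sh_{sj}=-1$, and $0$ in the others. The former scenarios make up the worst half of the losses, so

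$$
\mathrm{CVaR}_{1/2}(b_s-r\cdot x)=1-\frac1n+\frac{\xi_s\,h_s\cdot x}n.
$$

Let $f(x):=\max_s\xi_sh_s\cdot x$, and consider the portfolios $x=(\mathbf 1+z,\mathbf 1-z)/n$ with $\|z\|_\infty\le1$. The minimax theorem and (20) give

$$
\min_{\mathcal X}f\le-\frac1k\min_{q\ge0,\ \mathbf 1\cdot q=1}\big\|Y^T(\xi_sq_s)_s\big\|_1\le-\frac1{2\sqrt m}=-2n\epsilon.
$$

Thus every $\epsilon$-optimal portfolio has $f(x)<0$.

The same is true of every portfolio that satisfies the $m$ constraints $\mathrm{CVaR}_{1/2}(b_s-r\cdot x)\le1-1/n-\epsilon$. In that version the expected return is constant, and a minimizer of $f$ is a Slater point with $\beta\le1$.

**Counting calls.** We use the sign-revealing argument of Braun, Guzmán, and Pokutta (2017). Let $\xi$ be uniformly random. At a query $x$, the oracle inspects the indices in decreasing order of $|h_s\cdot x|$, breaking ties by index. It stops at the first $s$ with $\xi_sh_s\cdot x\ge0$. This index attains $f(x)$, and its cut is returned. If the scan does not stop, the cut of the first maximizing index is returned. In both cases, the answer depends only on the signs inspected.

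Call a sign *bad* if, at its first inspection, it equals $\operatorname{sign}(h_s\cdot x)$. Given the past, each newly inspected sign is bad with probability $1/2$. A bad sign stops the scan in which it is first inspected.

Apply one more scan to the output. If the output has $f(x)<0$, this scan inspects all $m$ signs without stopping. The number of bad signs is then at most the number of calls, which is at most $m/4$. By Hoeffding's inequality, this event has probability at most $e^{-m/8}$. The bound holds on average over $\xi$, and hence for some $\xi$. □
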